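# Learning to Rank without Blank Slots: Optimal Approximation Factors under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by platforms that must show a complete ranking to every consumer, we revisit the adversarial product ranking problem of Niazadeh, Golrezaei, Wang, Susan, and Badanidiyuru. The known bandit algorithms for this problem explore by leaving positions blank. We determine what can be learned when only permutations may be displayed. For submodular click functions, the optimal approximation factor drops from $1-1/e$ to exactly $1/2$, and we give a polynomial-time algorithm with $\frac12$-regret at most $n^2\sqrt{T\ln n}$. If a $\beta$ fraction of the positions may be left blank, the optimal factor is $1/2+\Theta(\sqrt\beta)$. We then show that the loss disappears for every random utility model of clicks: permutations alone attain $1-1/e$, which is optimal in polynomial time unless NP $\subseteq$ BPP.

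*Key words:* product ranking, bandit feedback, approximate regret, submodular maximization, random utility.

## 1. Introduction

We study a platform that ranks $n$ products in each of $T$ rounds. A consumer inspects a prefix of the ranking, and clicks with a probability that is a monotone submodular function of the products she has seen. An adversary chooses the consumers, and the platform learns only whether a click occurred.

Niazadeh et al. (2021) introduced this online problem and obtained sublinear regret against $1/2$ of the best fixed ranking. Wan et al. (2023) raised the factor to $1-1/e$, which is the offline guarantee of Asadpour et al. (2023).

Although the problem is posed over permutations, these algorithms use lists with empty positions and repeated products. Offline, the relaxation is harmless, because filling a wasted position cannot lower the click probability. Under bandit feedback, however, filling a position changes what is measured. For instance, the exploration device of Niazadeh et al. evaluates a product at position $i$ by blanking every position after $i$. This leads to our research questions:

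> *How much of the offline guarantee can a platform learn from clicks if every consumer must see a complete ranking? How many blank positions does it take to do better?*

Our contributions are as follows; see also Table 1.

**Submodular click functions.** With permutations only, the optimal factor is exactly $1/2$ (Theorems 1 and 2). Our algorithm displays the state of a random walk on permutations and has no separate exploration rounds. Its regret is also of smaller order than the $O(n^{5/3}(\log n)^{1/3}T^{2/3})$ bound of Niazadeh et al. whenever that bound is nontrivial.

**The value of blank positions.** If $\beta n$ positions may be wasted, the optimal factor is $1/2+\Theta(\sqrt\beta)$ (Theorem 3). Any constant improvement over $1/2$ therefore needs linearly many wasted positions.

**Random utility click models.** Our main result is that permutations suffice for $1-1/e$ under every random utility model (Theorem 4). Thus coverage functions and general submodular functions, which share the threshold $1-1/e$ offline, separate in this problem. The difficulty is that permutations reveal only differences between marginal values, so the gradient we can estimate is biased. We show that whenever the bias hurts, one of a few explicit corrections moves the learner much closer to the optimum. The algorithm is polynomial for each fixed accuracy, but its exponent is large and we do not propose it for practical use.

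**Table 1.** Approximation factors under bandit feedback.

| Display rule | Click model | Optimal factor | Prior guarantees known to us |
|---|---|---|---|
| Permutations | Submodular | $1/2$ | None |
| At most $\beta n$ wasted positions | Submodular | $1/2+\Theta(\sqrt\beta)$ | $1-1/e$ when $\beta=1$ |
| Permutations | Random utility | $1-1/e$ (polynomial time) | None |

### 1.1. Further Related Work

*Submodular bandits.* Radlinski et al. (2008) learn rankings for coverage rewards but observe which position was clicked. Pasteris et al. (2024), Nikolaou and Terzi (2026), and Quinn and Aggarwal (2026) observe only the reward, but their learners may play sets smaller than the budget.

*Restricted queries.* The closest work is *The Origin Matters* (2027), which determines the optimal offline ratio over matroids when only bases may be queried. The insight that such a restriction lowers the ratio belongs to that paper. Our lower bound is of the same kind and uses the flattening method of Feige et al. (2011). Our algorithms must additionally serve all prefixes of one permutation against an adversary.

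*Techniques.* Section 3 combines the exchange argument of Fisher et al. (1978) with Exp3 (Auer et al. 2002) and stationary play (Blum and Mansour 2007). It averages iterates to approximate stationarity, as in Zhang et al. (2024). Lemma 3 builds on Poisson rounding of coverage functions (Dughmi et al. 2011). Section 4 also uses projected gradient steps (Zinkevich 2003), blocking (Awerbuch and Kleinberg 2008), and shifting (Hochbaum and Maass 1985). The weighted marginals in Appendix B follow the idea of non-oblivious local search (Filmus and Ward 2014).

**Organization.** Section 2 gives the model. Sections 3 and 4 treat submodular and random utility click functions, respectively. The appendices prove the lower bound and the result on blank positions.

## 2. Preliminaries and Notations

### 2.1. Product Ranking

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A *ranking* $\pi$ is a permutation of $[n]$, with item $\pi_i$ in position $i$. Write $\pi_{\le k}=\{\pi_1,\dots,\pi_k\}$. A *sequential submodular* reward has the form
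$$f(\pi)=\sum_{k=1}^n\kappa_k(\pi_{\le k}),$$
where each $\kappa_k$ is nonnegative, monotone, and submodular, and $\sum_k\kappa_k([n])\le1$. Here $\kappa_k(S)$ is the probability that the consumer has patience level $k$ and clicks on seeing $S$. We write $\kappa(j\mid S)=\kappa(S+j)-\kappa(S)$.

**Definition 1 (Random utility reward).** The reward $f$ is a *random utility* reward if there is a random pair $(K,U)$, with $K\in[n]$ and $U\subseteq[n]$, such that
$$\kappa_k(S)=\Pr[K=k,\ U\cap S\ne\emptyset].$$
We then put $w_k=\Pr[K=k]$.

The set $U$ contains the items that the consumer prefers to leaving. This class includes mixtures of multinomial logit models and the independent-click model of Ferreira et al. (2022). It is closed under averaging.

**Example 1.** There are $k$ good items and $k$ decoys, and every consumer has patience $k$. Each consumer likes one uniformly random good item. Half of them also like an independent, uniformly random decoy. A ranking whose top $k$ positions contain $ak$ good items earns $(1+a^2)/2$.

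### 2.2. Feedback and Regret

An oblivious adversary fixes $f_1,\dots,f_T$. In round $t$ the learner displays $\pi_t$ and observes $Y_t\in[0,1]$. Given the past and the learner's coins, $Y_t$ has mean $f_t(\pi_t)$. This covers both a click bit and the exact value. The $\gamma$-regret is
$$\gamma\max_\sigma\sum_tf_t(\sigma)-\mathbb E\sum_tf_t(\pi_t).$$

**Definition 2 (Attainable factor).** A factor $\gamma$ is *attainable* if, for every $\varepsilon>0$, some learner has $\gamma$-regret at most $\varepsilon T+\mathrm{poly}(n)$ for all $n$ and $T$. It is *efficiently attainable* if these learners run in time $\mathrm{poly}(n,T)$. The polynomials may depend on $\varepsilon$.

As is usual in online learning, we ignore numerical precision in weight updates and convex projections.

### 2.3. From Fractional Points to Rankings

Let $x$ be an $n\times n$ matrix whose row $x_i$ is a distribution over items. Put $x_{\le k}=x_1+\dots+x_k$. For a vector $y$, write $y(S)=\sum_{j\in S}y_j$. The permutation matrix of a comparator $\sigma$ is denoted by $o$.

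The procedure $\mathrm{Fill}(x)$ draws $z_i\sim x_i$ independently. For $i=1,\dots,n$, it puts $z_i$ in position $i$ if that item is still unplaced, and the smallest unplaced item otherwise.

**Lemma 1.** *Let $\pi=\mathrm{Fill}(x)$ and $Z=\{z_1,\dots,z_k\}$.*

1. *$Z\subseteq\pi_{\le k}$.*
2. *If $|Z\cup[p]|\le k$, then $[p]\subseteq\pi_{\le k}$.*
3. *Changing one draw changes $\pi_{\le k}$ by at most one exchange of items.*

*Proof.* Part 1 is immediate. For part 2, suppose some $j\le p$ is missing. Then every filler used so far is smaller than $j$, so $\pi_{\le k}\subseteq(Z\cup[p])-j$. This set has fewer than $k$ items, a contradiction.

For part 3, the two prefixes differ by at most one exchange just after the changed draw, and equal prefixes remain equal. Suppose they are $C+a$ and $C+b$, with $a\ne b$. If the next draw is outside $C+a+b$, both add it. Otherwise each adds $a$, $b$, or the smallest item outside $C+a+b$. Either way, the new prefixes have size $|C|+2$ and their union has size at most $|C|+3$. ∎

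## 3. Online Algorithm for Submodular Click Functions

### 3.1. Overview of the Algorithm

The *promotion* $\phi_{ij}$ acts on a ranking as follows. If item $j$ is at a position after $i$, it trades places with the item at position $i$. Otherwise nothing changes. Promotions satisfy an exchange inequality at all patience levels at once.

**Lemma 2.** *For every sequential submodular $f$ and all rankings $\pi,\sigma$,*
$$\sum_{i=1}^n\big[f(\phi_{i\sigma_i}\pi)-f(\pi)\big]\ge f(\sigma)-2f(\pi).$$

*Proof.* Fix $k$ and let $S=\pi_{\le k}$. The promotion $\phi_{i\sigma_i}$ changes this prefix exactly when $i\le k$ and $\sigma_i\notin S$. The new prefix is then $S-\pi_i+\sigma_i$, and $\kappa_k$ gains at least
$$\kappa_k(\sigma_i\mid S)-\kappa_k(\pi_i\mid S-\pi_i).$$
Over these $i$, the first terms sum to at least $\kappa_k(\sigma_{\le k})-\kappa_k(S)$. The items $\pi_i$ are distinct, so the subtracted terms sum to at most $\kappa_k(S)$. Now sum over $k$. ∎

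The algorithm keeps one distribution per position. Together these define a Markov chain whose step picks $i$ uniformly, draws $j\sim x_i$, and applies $\phi_{ij}$. Near stationarity, one more step costs almost nothing, and that step serves as the experiment.

> **Algorithm 1 (Promotion walk).** Set $L=\lceil\sqrt T\rceil$ and $\eta=\sqrt{2\ln n/(n^2T)}$. Start with all rows of $x$ uniform. In each round $t$:
>
> 1. Run the chain from the identity for a uniformly random number of steps in $\{0,\dots,L-1\}$. Call the result $\rho_t$.
> 2. Draw $I$ uniformly and $J\sim x_I$. Display $\pi_t=\phi_{IJ}\rho_t$.
> 3. Set $\hat\ell_{IJ}=n(1-Y_t)/x_{IJ}$, and set all other entries of $\hat\ell$ to zero.
> 4. Multiply each $x_{ij}$ by $e^{-\eta\hat\ell_{ij}}$ and normalize the rows.

### 3.2. Regret Analysis

**Theorem 1 (One half with permutations).** *For sequential submodular rewards, Algorithm 1 runs in polynomial time and has $\frac12$-regret at most $n^2\sqrt{T\ln n}$.*

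*Proof.* Given the past, let $q_{ij}=\mathbb Ef_t(\phi_{ij}\rho_t)$. Then
$$\mathbb E\hat\ell_{ij}=1-q_{ij},\qquad \mathbb E\sum_jx_{ij}\hat\ell_{ij}^2\le n^2,\qquad \sum_{i,j}x_{ij}q_{ij}=n\,\mathbb Ef_t(\pi_t).$$
On nonnegative losses, exponential weights has regret at most $\frac{\ln n}\eta+\frac\eta2\sum_t\sum_jx_{ij}\hat\ell_{ij}^2$. Hence row $i$ has expected regret at most $n\sqrt{2T\ln n}$ against item $\sigma_i$. Summing over rows and applying Lemma 2 gives
$$\mathbb E\sum_t\big[f_t(\sigma)+(n-2)f_t(\rho_t)-nf_t(\pi_t)\big]\le n^2\sqrt{2T\ln n}.$$
The ranking $\pi_t$ is one step further along the chain than $\rho_t$. Averaging over the number of steps therefore telescopes, and $\mathbb Ef_t(\pi_t)-\mathbb Ef_t(\rho_t)\le1/L$. So the $\frac12$-regret is at most
$$\tfrac12n^2\sqrt{2T\ln n}+\tfrac12(n-2)\sqrt T\le n^2\sqrt{T\ln n}.\qquad∎$$

The factor $1/2$ cannot be improved, even if a few positions are wasted. Call a position of a displayed list *wasted* if it is blank or repeats an earlier item.

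**Theorem 2 (Lower bound).** *Let $0<\varepsilon\le1/2$ and $T\le\frac\varepsilon4e^{\varepsilon^2n/384}$. Every learner that wastes at most $\varepsilon^2n/64$ positions per round has $(\frac12+\varepsilon)$-regret at least $\varepsilon T/4$ on some instance. This holds with a time-invariant reward, exact feedback, and unlimited computation.*

**Theorem 3 (The value of blank positions).** *Suppose at most $\beta n$ positions may be wasted per round, where $\beta\in[0,1]$. Then $\frac12+\sqrt\beta/50$ is efficiently attainable, and no factor above $\frac12+8\sqrt\beta$ is attainable.*

The proofs are in Appendices A and B.

## 4. Online Algorithm for Random Utility Click Models

**Theorem 4 (The full offline factor with permutations).** *For random utility rewards and every $0<\varepsilon\le1/2$, there is a learner that displays only permutations and has $(1-1/e)$-regret at most*
$$\varepsilon T+(n/\varepsilon)^{O(\varepsilon^{-4}\log(1/\varepsilon))}.$$
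*Its time per round is $(n/\varepsilon)^{O(\varepsilon^{-4}\log(1/\varepsilon))}$. No larger factor is efficiently attainable unless NP $\subseteq$ BPP.*

### 4.1. A Linearization with an Explicit Error

Let $x$ be doubly stochastic. Let $S$ be the top-$k$ set of $\mathrm{Fill}(x)$, and let $a$ be a uniform element of $S$. Define $g_k,v_k\in\mathbb R^n$ by
$$g_{kj}=\mathbb E\Big[\mathbf 1[j\notin S]\big(\kappa_k(S-a+j)-\kappa_k(S)\big)\Big],\qquad v_{kj}=\Pr[j\in S].$$
The vector $g_k$ involves only sets of size $k$, and $v_k$ does not depend on the reward.

**Lemma 3.** *For a random utility reward and any ranking $\sigma$, let $\Delta=o_{\le k}-x_{\le k}$. Then*
$$(1-\tfrac1e)\kappa_k(\sigma_{\le k})\le\mathbb E\kappa_k(S)+\langle g_k,\Delta\rangle+w_k\left(\frac{\langle v_k,-\Delta\rangle^+}k+\frac4{\sqrt k}\right).$$

*Proof.* Both sides are linear in the distribution of consumers. We may therefore take $w_k=1$ and $\kappa_k(A)=\mathbf 1[A\cap U\neq\emptyset]$ for a fixed set $U$. Put $\lambda=x_{\le k}(U)$ and $c=\kappa_k(\sigma_{\le k})\in\{0,1\}$.

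Let $E_0=\{S\cap U=\emptyset\}$ and $E_1=\{S\cap U=\{a\}\}$, with probabilities $p_0$ and $p_1$. For $j\notin S$,
$$\kappa_k(S-a+j)-\kappa_k(S)=\mathbf 1[j\in U](\mathbf 1_{E_0}+\mathbf 1_{E_1})-\mathbf 1_{E_1}.$$
We have $\Delta(U\setminus S)\ge c-\lambda$ on $E_0$, and $\Delta(U\setminus S)\ge-\lambda$ always. Also $\Delta([n]\setminus S)=-\Delta(S)$ and $\Pr[E_1\mid S]\le1/k$. Therefore
$$\mathbb E\kappa_k(S)+\langle g_k,\Delta\rangle\ge\big[1-p_0+p_0(c-\lambda)\big]-\lambda p_1-\tfrac1k\mathbb E(-\Delta(S))^+.\tag{1}$$
We bound the three terms in turn.

*First term.* By Lemma 1(1), $p_0\le\prod_{i\le k}(1-x_i(U))\le e^{-\lambda}$. If $c=1$, the bracket is at least $1-\lambda e^{-\lambda}\ge1-1/e$. If $c=0$, it is at least $1-(1+\lambda)e^{-\lambda}\ge0$.

*Second term.* Condition on the position $i$ that holds $a$, so that $a$ is determined by $z_1,\dots,z_i$. The event $E_1$ requires the earlier draws to avoid $U$, and $z_{i+1},\dots,z_k$ to avoid $U-a$. Row $i$ and column $a$ each have mass one, so $p_1\le e^{2-\lambda}$. Since also $p_1\le1/k$,
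$$\lambda p_1\le\lambda e^{1-\lambda/2}/\sqrt k\le2/\sqrt k.$$

*Third term.* The entries of $\Delta$ lie in $[-1,1]$. By Lemma 1(3), changing one draw changes $\Delta(S)$ by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}\Delta(S)\le2k$, so
$$\mathbb E(-\Delta(S))^+\le\langle v_k,-\Delta\rangle^++\sqrt{2k}.$$
Substituting these bounds in (1) proves the lemma. ∎

**Example 1 (continued).** Let $x$ put all decoys first, and let $\sigma$ be optimal. The rewards are $1/2$ and $1$, yet $\langle g_k,\Delta\rangle$ is only $1/(2k)$. The error term accounts for the gap, since $\langle v_k,-\Delta\rangle=k$.

In general, a large error term confines $o$ to a known halfspace far from $x$. The learner cannot tell when this happens, but it can afford to try every possibility.

### 4.2. Overview of the Algorithm

Take $\varepsilon=1/m$ for an integer $m\ge2$. The algorithm has four ingredients.

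**Probes.** Given two $k$-sets $A$ and $A'$, one displayed permutation yields an unbiased estimate of $\kappa_k(A)-\kappa_k(A')$.

To see this, join $A'$ to $A$ by $n$ steps, each an exchange or a null step, and choose one step uniformly. Take rankings $\pi^-$ and $\pi^+$ whose top-$k$ sets are the start and end of that step and whose other prefixes agree. They are equal or differ by transposing positions $k$ and $k+1$. Display $\pi^\pm$ according to a fair sign and return $\pm2nY_t$. We call this a *probe*. The sets $A,A'$ may be random, so one probe estimates $g_{kj}$.

**Bands.** Draw $r$ uniformly from $[m]$ and put $b_s=m^{r+sm}$ for $s\ge0$. The *bands* are
$$\mathcal K_0=[1,b_0]\cap[n],\qquad \mathcal K_s=(mb_{s-1},b_s]\cap[n]\quad(s\ge1).$$
Empty bands are discarded. A level $k\in(m^l,m^{l+1}]$ lies in no band only if $l\equiv r\pmod m$, which has probability $\varepsilon$. The next lemma lets us learn each band separately.

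**Lemma 4.** *Rankings $\pi^{(s)}$, one per band, can be merged without knowledge of $f$ into a random ranking $\pi$ such that*
$$\mathbb Ef(\pi)\ge\sum_s\sum_{k\in\mathcal K_s}\kappa_k(\pi^{(s)}_{\le k})-\varepsilon.$$

*Proof.* Choose a uniform residue modulo $m$. Start with the first $b_0$ entries of $\pi^{(0)}$. For $s=1,2,\dots$, append the first $b_s$ entries of $\pi^{(s)}$, omitting positions with the chosen residue and items already listed. Finally append the remaining items.

By induction, the list has length at most $b_s$ after stage $s$, because $b_{s-1}\le b_s/m$. For $s\ge1$ and $k\in\mathcal K_s$, at least $\lfloor k/m\rfloor\ge b_{s-1}$ of the first $k$ positions have the chosen residue. All other items of $\pi^{(s)}_{\le k}$ therefore lie in $\pi_{\le k}$. So a consumer with patience $k$ who clicks under $\pi^{(s)}$ still clicks with probability at least $1-\varepsilon$. ∎

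**Candidates.** Fix a band $\mathcal K$, and let $W$ be the set of integers in $[\frac12\min\mathcal K,\max\mathcal K]$. We measure distances through the linear map $y(x)=(x_{\le k}/k)_{k\in W}$. For doubly stochastic $x$ and $x'$,
$$\|y(x)-y(x')\|^2\le\sum_{k\in W}\frac2k\le D:=2+2\ln(2m^m).$$

A *head* $h$ is a sequence of $\min(n,m^2)$ distinct items. Let $\mathcal B_h$ be the set of doubly stochastic matrices that place $h$ in the first positions. A *candidate* consists of a head $h$ and a matrix $x\in\mathcal B_h$. It can move in two ways.

- A *gradient step* projects $y(x)+\eta(k\hat g_k)_{k\in W}$ onto $y(\mathcal B_h)$ and takes a preimage in $\mathcal B_h$. Here $\hat g_k$ estimates $g_k$ for $k\in\mathcal K$ and is zero otherwise.
- A *$k$-correction* moves to a point nearest to $x$, in the distance above, of the set
$$\{x'\in\mathcal B_h:\ \langle\tilde v_k,x_{\le k}-x'_{\le k}\rangle\ge\varepsilon k\}.\tag{2}$$
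Here $\tilde v_k$ is the empirical estimate of $v_k$ from simulations of $\mathrm{Fill}(x)$.

**Lemma 5.** *If $o$ belongs to the set (2), the $k$-correction decreases $\|y(x)-y(o)\|^2$ by at least $\mu:=\varepsilon^3/8$.*

*Proof.* Let $x'$ be the corrected point. By the Pythagorean inequality for convex projections, it suffices to show $\|y(x)-y(x')\|^2\ge\mu$.

We have $\tilde v_k\in[0,1]^n$ and $\|\tilde v_k\|^2\le k$. Each row contributes at most one to the inner product in (2). Hence every integer $l\in[k-\varepsilon k/2,k]$ satisfies $\langle\tilde v_k,x_{\le l}-x'_{\le l}\rangle\ge\varepsilon k/2$. By Cauchy–Schwarz,
$$\|x_{\le l}-x'_{\le l}\|^2/l^2\ge\varepsilon^2/(4k).$$
There are at least $\varepsilon k/2$ such integers, and all lie in $W$. ∎

The progress $\mu$ and the squared diameter $D$ do not depend on $n$. This is why polynomially many candidates will suffice.

**The master.** Each band chooses among its candidates with Fixed Share (Herbster and Warmuth 1998). This is exponential weights over sequences of experts, under a prior that starts uniform and redraws the expert with probability $1/L$ per step. Suppose there are $N$ experts and $L\ge3$ steps, the learning rate is $\theta$, and rewards lie in $[-R,R]$. Then its regret against every sequence with at most $J$ switches is at most
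$$(J+1)\ln(NL)/\theta+\theta R^2L/2.\tag{3}$$

For a sufficiently large absolute integer constant $c_0$, set
$$C=\lceil2D/\mu\rceil,\qquad L=(mn)^{c_0},\qquad N=n^{m^2}(Ln)^{C+1},$$
$$B=2mn^3N,\qquad\eta=L^{-1/2},\qquad\theta=\varepsilon/(8n^5).$$

> **Algorithm 2 (Gradient ascent with guessed corrections).** Divide time into epochs of $L$ blocks, with $B$ rounds per block. Start afresh in each epoch. In each block:
>
> 1. In every band, create one fresh candidate for each head $h$, at an arbitrary point of $\mathcal B_h$.
> 2. Process each candidate once, including those created in this step. For every $k$ in its band, compute $\tilde v_k$ from $(mn^2N)^2$ simulations. If it has undergone fewer than $C$ corrections, create a $k$-corrected copy for every such $k$ with (2) nonempty. A copy inherits its parent's history.
> 3. For every candidate and every $k$ in its band, schedule one probe for each $g_{kj}$ and one for $\mathbb E\kappa_k(S)-\kappa_k([k])$. Assign all probes to distinct, uniformly random rounds of the block.
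> 4. In every other round, draw a candidate from each band's master, apply Fill, and display the merged ranking of Lemma 4.
> 5. At the end of the block, give each candidate a gradient step. Report to its master the sum over $k$ of its probes for $\mathbb E\kappa_k(S)-\kappa_k([k])$.

A candidate is identified by its head, the block in which its history began, and at most $C$ pairs (block, level) recording its corrections. There are at most $N$ such labels per band, and they are the master's experts. Labels not yet created hold the identity matrix and are probed like the others. Thus each block uses at most $2n^3N=\varepsilon B$ probes.

### 4.3. Regret Analysis

*Proof of Theorem 4.* Fix a comparator $\sigma$ and a complete epoch. Let $\bar f_b$ be the average reward function of block $b$, with components $\bar\kappa_{b,k}$. Each probe falls in a uniformly random round of its block. It is therefore unbiased for $\bar f_b$, conditionally on everything through Step 2 of that block.

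*(i) A reference sequence.* Fix a band $\mathcal K$, and consider only candidates whose head agrees with $\sigma$. Call a candidate *flagged* if $o$ lies in its set (2) for some $k\in\mathcal K$.

For the analysis, start a pointer at the fresh candidate of block 1. After Step 2 of each block, repeat the following while the pointer's candidate is flagged:

- If it has undergone fewer than $C$ corrections, move to its copy corrected at a flagged level.
- Otherwise *restart* at the fresh candidate of the current block.

Let $\Phi=\|y(x)-y(o)\|^2\in[0,D]$ at the pointer. By Lemma 5, each correction lowers $\Phi$ by at least $\mu$. Since $C\mu>D$, there cannot be two restarts in one block, so the loop ends. Call the resulting unflagged candidate $x^b$. It is determined before the probes of block $b$.

Suppose the pointer makes $J$ corrections during the epoch. It then makes at most $J/C$ restarts. These moves together change $\Phi$ by at most
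$$-J\mu+JD/C\le-J\mu/2,$$
and the sequence $(x^b)$ switches labels at most $2J$ times.

*(ii) Corrections pay for switches.* Using the probes of $x^b$, let
$$\hat\Gamma_b=\sum_{k\in\mathcal K}\langle\hat g_k,o_{\le k}-x^b_{\le k}\rangle.$$
Since $\|(k\hat g_k)_k\|^2\le4n^6$, the gradient step of block $b$ changes $\Phi$ by at most $-2\eta\hat\Gamma_b+4\eta^2n^6$. Adding all changes of $\Phi$ gives
$$\sum_b\hat\Gamma_b\le\tfrac12(D+4n^6)\sqrt L-\tfrac14J\mu\sqrt L.\tag{4}$$

Let $\hat u_b$ be the reward reported for $x^b$, and let $\hat u_b^M$ be the master's weighted average of the reported rewards. Applying (3) with $R=2n^2$ gives
$$\sum_b(\hat u_b-\hat u_b^M)\le(2J+1)\ln(NL)/\theta+2\theta n^4L.\tag{5}$$

We have $\ln(NL)=O(m^5\ln L)$. For large $c_0$, it follows that $2\ln(NL)/\theta\le\mu\sqrt L/4$. The terms containing $J$ in (4) and (5) then have a nonpositive sum. The other terms sum to at most $\varepsilon L/n$, again for large $c_0$. Thus, on every sample path,
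$$\sum_b(\hat u_b+\hat\Gamma_b-\hat u_b^M)\le\varepsilon L/n.\tag{6}$$

*(iii) From estimates to rewards.* The candidate $x^b$ and the master's weights are fixed before the probes. Taking expectations in (6) therefore replaces each probe by its true value, and the offsets $\bar\kappa_{b,k}([k])$ cancel.

Now apply Lemma 3 to $x^b$ and $\bar f_b$. For $k\le m^2$, the head gives $S=\sigma_{\le k}$ and $\Delta=0$, so no error term is needed. For $k>m^2$, the candidate is unflagged and $4/\sqrt k\le4\varepsilon$. The error term is then at most
$$w_k\big(5\varepsilon+\|\tilde v_k-v_k\|_1\big).$$
At most $nN$ vectors $\tilde v_k$ are computed in a block, each with expected $\ell_1$ error at most $n/(mn^2N)$. Over all bands, the expected error is therefore at most $6\varepsilon$ per block.

There are at most $n$ bands, so (6) costs $\varepsilon L$ in total. Levels outside the bands cost another $\varepsilon L$ in expectation. Writing $\pi^{(b,s)}$ for the ranking drawn in band $s$ during block $b$, we obtain
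$$\mathbb E\sum_b\sum_s\sum_{k\in\mathcal K_s}\bar\kappa_{b,k}(\pi^{(b,s)}_{\le k})\ge(1-\tfrac1e)\sum_b\bar f_b(\sigma)-8\varepsilon L.$$
Merging and probing each lose at most $\varepsilon$ per round on average. An incomplete last epoch loses at most $LB$. The regret is thus at most $10\varepsilon T+LB$.

Since $C=O(m^4\ln m)$, rescaling $\varepsilon$ gives the stated regret. All projections are convex quadratic programs, so the time per round is polynomial in $N$.

*(iv) Optimality.* For every $\delta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\delta$ fraction (Feige 1998). Regard the sets as items, and a uniformly random element as a consumer with patience $k$. If a factor above $1-1/e$ were efficiently attainable, simulating the learner for polynomially many rounds would distinguish the two cases. ∎

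## Appendix A. Proof of Theorem 2

Put $\delta=\varepsilon/4$ and $k=\lfloor\delta n/2\rfloor$. The hypothesis and $T\ge1$ imply $\delta n\ge2$. Hence $\delta k\ge\varepsilon^2n/64$.

*The instance.* Let $O$ be a uniformly random $k$-set, and let $H(u)=\int_0^u\min(s,2\delta)\,ds$. For a set $S$, write
$$a=|S\cap O|/k,\qquad b=(1-|S\setminus O|/k)^+.$$
Every consumer has patience $k$, and
$$2\kappa_k(S)=1+a-b+ab-H(a)-H(b)+H(1).$$

Adding an item of $O$ increases the right side by $\int_a^{a+1/k}(1+b-H'(s))\,ds$. Adding any other item increases it by $\int_{b-1/k}^b(1-a+H'(s))\,ds$ if $b>0$, and by zero otherwise. These gains are nonnegative, and they do not increase as $a$ grows and $b$ shrinks. So $\kappa_k$ is monotone and submodular. Moreover,
$$\kappa_k(\emptyset)=0,\qquad\kappa_k([n])=1,\qquad\kappa_k(O)\ge1-\delta.$$

*Indistinguishability.* The set $S$ shown in the first $k$ positions has $u:=1-|S|/k\in[0,\delta]$. If $a\le\delta$, then $b=a+u\le2\delta$, and
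$$2\kappa_k(S)=1-u-u^2/2+H(1)\le1+2\delta.\tag{7}$$
This value does not depend on $O$.

Fix the learner's coins and answer every display according to (7). This produces $T$ sets that are independent of $O$. Each meets $O$ in at most $k^2/n\le\delta k/2$ items in expectation. By the hypergeometric Chernoff bound, all of them have $a\le\delta$, except with probability at most $Te^{-\delta k/6}\le\varepsilon/4$.

Outside this exceptional event, the real run coincides with the simulated one. The expected regret per round is therefore at least
$$(\tfrac12+\varepsilon)(1-\delta)-(\tfrac12+\delta)-\varepsilon/4\ge\varepsilon/4.$$
Some fixed $O$ achieves this bound. ∎

## Appendix B. Proof of Theorem 3

The impossibility follows from Theorem 2, and attainability at $\beta=0$ follows from Theorem 1. Let $\beta>0$, and set
$$d=\beta n,\qquad\delta=\frac{\sqrt\beta}{10},\qquad\omega=\frac{e^{-\delta}(1-\delta)}{2-\delta}\ge\frac13.$$
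Let $\nu$ be the measure with density $e^{-\tau}$ on $[0,\delta]$ and an additional atom $\omega$ at $\delta$. Its mass is
$$\gamma=1-\frac{e^{-\delta}}{2-\delta}\ge\frac12+\frac\delta5.$$
We show that $\gamma$ is efficiently attainable. The idea is to spend blanks only on rarely drawn items.

*(i) A linearization.* Fix a row-stochastic $x$, a level $k$, and a nonnegative monotone submodular $\kappa$. Call item $j$ *light* if $(x_{\le k})_j<6\delta$, and *heavy* otherwise.

Draw $z_i\sim x_i$ independently for $i\le k$, and erase each light draw independently with probability $\tau$. Let $Z(\tau)$ be the set of surviving draws, and let $Z_{-i}(\tau)$ be the same set formed without draw $i$. Define
$$F(\tau)=\mathbb E\kappa(Z(\tau)),\qquad M_{ij}(\tau)=\mathbb E\kappa(j\mid Z_{-i}(\tau)).$$
For $i\le k$, set $G_{ij}=M_{ij}$ if $j$ is light and $G_{ij}=(1-x_{ij})M_{ij}$ if $j$ is heavy. For $i>k$, set $G_{ij}=0$. Let $\ell(\tau)$ and $h(\tau)$ be the light and heavy parts of $\langle G(\tau),x\rangle$.

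Multilinearity in the laws of the draws gives $F'=-\ell$. Submodularity shows that $h$ is nondecreasing and that $\mathbb E\kappa(j\mid Z(\tau))\le G_{ij}(\tau)$ for $i\le k$. Hence
$$\kappa(\sigma_{\le k})\le F(\tau)+\ell(\tau)+h(\tau)+\langle G(\tau),o-x\rangle.\tag{8}$$

We claim that
$$F(\delta)\ge(1-\delta)\ell(\delta)+(1+3\delta)h(\delta).\tag{9}$$
Start from $\kappa(Z)\ge\sum_{j\in Z}\kappa(j\mid Z-j)$ with $Z=Z(\delta)$. Split the term of $j$ equally among the surviving draws of $j$, and consider the expected share of draw $i$.

- If $j$ is light, the event that $i$ is its only surviving draw contributes $(1-\delta)x_{ij}M_{ij}$.
- If $j$ is heavy, that event contributes $x_{ij}M_{ij}$. For each other $i'\le k$, the event that exactly $i$ and $i'$ draw $j$ contributes at least $\frac12x_{ij}x_{i'j}M_{ij}$.

For heavy $j$ we have $1+\frac12((x_{\le k})_j-x_{ij})\ge(1+3\delta)(1-x_{ij})$, which proves (9).

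Now integrate (8) against $\nu$. We use $\int_0^\delta e^{-\tau}(F+\ell)\,d\tau=F(0)-e^{-\delta}F(\delta)$ and $e^{-\delta}-\omega=\omega/(1-\delta)$. The first three terms on the right of (8) contribute at most
$$F(0)-\frac\omega{1-\delta}F(\delta)+\omega\ell(\delta)+(\omega+\delta)h(\delta).$$
By (9) and $3\omega\ge1$, this is at most $F(0)$. Therefore
$$\gamma\kappa(\sigma_{\le k})\le F(0)+\Big\langle\int G\,d\nu,\ o-x\Big\rangle.\tag{10}$$

*(ii) Estimation with few blanks.* Let $p\ge0$ be the least integer with $\mathbb E|Z(0)\cup[p]|\ge k-d/2$. Apply (10) to $\kappa(\cdot)=\kappa_k([p]\cup\cdot)$.

The expected number of erased draws is at most $6\delta^2n=0.06d$. By the bounded differences inequality, the following hold except with probability $\zeta\le3e^{-\Omega(\beta^2n)}$: at most $d/8$ draws are erased, and $|Z(0)\cup[p]|$ is within $d/8$ of its mean. If $p>0$, that mean is below $k-d/2+1$.

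For $d\ge8$, on this event, $|Z(0)\cup[p]|\le k$ and the set $A=Z_{-i}(\tau)\cup[p]$ satisfies
$$k-d\le|A|\le k-1.$$
(The upper bounds are automatic if $p=0$.) By Lemma 1, $\mathrm{Fill}(x)$ therefore earns at least $F(0)-\zeta$ at level $k$.

For such a set $A$ and $j\notin A$, form two lists. Both start with $A$, followed by blanks through position $k-1$. One continues with $(j,\text{blank})$ and the other with $(\text{blank},j)$, truncated if $k=n$. Both end with the same distinct unused items. Each wastes at most $d$ positions, and their rewards differ by $\kappa_k(j\mid A)$.

Display the first or second list according to a fair sign, and return $\pm2Y_t$. Return zero if $j\in A$ or the size condition fails. This estimates $M_{ij}(\tau)$ with bias at most $\zeta$.

*(iii) The learner.* With probability $1-\varepsilon$, display $\mathrm{Fill}(x)$. Otherwise choose $(k,i,j)$ uniformly from $[n]^3$, draw $\tau\sim\nu/\gamma$, and use the estimator above if $i\le k$.

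Importance weighting gives an estimate of the matrix $\int G\,d\nu$ summed over all levels. Its entries are bounded by $2n^3/\varepsilon$ in absolute value and have bias at most $n\zeta$. Update each row of $x$ by exponential weights on these estimates. Summing (10) over levels and rounds bounds the $\gamma$-regret by
$$\varepsilon T+O(n^2\zeta T)+O\big(n^4\varepsilon^{-1}\sqrt{T\log n}\big).$$
For $n\ge n_0(\beta,\varepsilon)$, this is at most $3\varepsilon T+\mathrm{poly}(n)$. For the finitely many smaller $n$, run Exp3 over all rankings. ∎
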